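# Near-Optimal Probabilistic Planning via Balanced Determinization in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the goal-achievement guarantee of hindsight optimization to all finite goal-based planning problems by changing how futures are generated and evaluated. The known guarantee requires a policy that is certain to succeed within a fixed number of steps, and without one the standard method can fail almost always. We index outcomes by how often an action has been used in a state, keep their frequencies balanced, and let the deterministic planner make $N$ trials in the same future. Consider a problem with $n$ states and total branching $m$, and suppose the deterministic problems are solved optimally. Then a hindsight policy that keeps its first choice at each state comes within $2nm/N$ of the optimal success probability, and is exactly optimal for large enough $N$. If every combination of first outcomes can be sampled, $N=1$ already gives success probability 1 whenever any policy does. The order $nm/N$ is tight for this policy, for large $n$ and $m\ge 2n$, when the futures are generated without knowledge of the goal. We also give memoryless variants, and a way to read a near-optimal policy off one deterministic plan. The results concern solution quality, not running time.

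## Introduction

Determinization has a better record in probabilistic planning than its theory would predict. FF-Replan (Yoon, Fern, & Givan 2007) did well in competition while ignoring risk. Yoon, Fern, Givan, & Kambhampati (2008) brought risk back into the picture with hindsight optimization (HOP), which samples futures, plans in each as though it were known, and averages the results. Their main theorem says that HOP, with independent futures and random tie-breaking, reaches the goal with probability 1 if some policy is certain to reach it within the planning horizon.

That hypothesis excludes problems in which an action may have to be retried an unbounded number of times, and all problems in which some risk is unavoidable. We know of no later result that removes it. Other analyses (Mercier & Van Hentenryck 2007; Sinclair et al. 2023) bound the loss of HOP by errors in its own value estimates, and those errors do not shrink with more sampling.

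We trace the difficulty to the definition of a future. When outcomes are attached to time steps, a planner that knows the future can wait until a bad outcome has passed. We attach outcomes to successive uses of an action in a state, as in the rotor walks of Holroyd & Propp (2010). A bad outcome then stays in place until the planner incurs it. If the outcomes also follow their probabilities closely, foresight is worth only a bounded number of successes, however many trials are made and however long they last.

We make three contributions: 1) a form of HOP that approaches, and eventually attains, the optimal success probability on every finite goal-based problem, given an optimal deterministic planner; 2) a lower bound of the same order for that policy under goal-blind sampling; and 3) guarantees that need only one future, including one that depends on the size of a good policy and not on the size of the state space.

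## Problem Setup

A planning problem is a tuple $M=\langle S,s_0,A,P,G\rangle$ with $n=|S|$ states, an initial state $s_0$, finitely many actions, transition probabilities $P(s'\mid s,a)$, and goal states $G$. A state with no available action is *terminal*, and goals are terminal. The *successors* of an available pair $(s,a)$ are the states $s'$ with $P(s'\mid s,a)>0$. We write $P_af(s)=\sum_{s'}P(s'\mid s,a)f(s')$.

Let $b(s,a)$ be the number of successors of $(s,a)$ minus one. The *branching* of $M$ is $m=\sum_{s,a}b(s,a)$, to which deterministic actions contribute nothing. We assume $m\ge1$, since otherwise $M$ is deterministic.

Let $V^\pi(s)$ be the probability that policy $\pi$ ever reaches a goal from $s$, and let $V^*(s)$ be its supremum over all policies. A *partial policy* $\mu$ assigns one available action to each state in its domain and halts outside that domain. Its branching is $m(\mu)=\sum_{s\in\operatorname{dom}\mu}b(s,\mu(s))$.

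We use two standard facts (Puterman 1994, Section 7.2). At nonterminal states, $V^*(s)=\max_aP_aV^*(s)$. Also, some partial policy defined on all nonterminal states has value $V^*$ at every state. We call such a policy *optimal*.

Finally, $\Delta$ is the least positive value of $V^\mu(s)-V^\nu(s)$ over states $s$ and partial policies $\mu,\nu$, or 1 if there is no such value.

## Hindsight Optimization

In standard HOP (Chong, Givan, & Chang 2000; Yoon et al. 2008), a future fixes the outcome of each action in each state at each time step. For goal achievement, $V_{hs}(s,T)$ is the probability that a random future admits a plan from $s$ to a goal of at most $T$ steps. The policy $\pi_{hs}$ selects an action maximizing
$$Q_{hs}(s,a,T)=\sum_{s'}P(s'\mid s,a)\,V_{hs}(s',T-1).$$
We make three changes.

**Balanced Futures.** A *use-indexed future* $F$ specifies a successor $F(s,a,k)$ for the $k$th execution of $a$ in $s$, for all $k\ge1$. Let $C_k(s,a,s')$ count the occurrences of $s'$ among the first $k$ of these. The future is *balanced* if
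$$C_k(s,a,s')\le kP(s'\mid s,a)+1\qquad\text{for all }s,a,s',k.$$
The counts sum to $k$, so also $C_k(s,a,s')\ge kP(s'\mid s,a)-b(s,a)$. In particular, every successor occurs infinitely often.

A distribution over futures is *balanced* if it produces only balanced futures. It is *covering* if every joint choice of the first outcomes $F(s,a,1)$ has positive probability.

The following *basic sampler* has both properties. Independently for each pair $(s,a)$, draw $F(s,a,k+1)$ from $P(\cdot\mid s,a)$ conditioned on the successors with $C_k(s,a,s')\le kP(s'\mid s,a)$. Some successor is eligible because both sides sum to $k$, and all are eligible when $k=0$. Balance follows by induction on $k$.

**Repeated Trials.** An *$N$-trial plan* $\rho$ from $s$ is a sequence of $N$ finite paths, each starting at $s$ and stopping wherever the planner chooses. Outcomes are given by $F$, with use counts carried over from one trial to the next. The planner sees all of $F$ and need not act consistently across trials. Let $R(\rho)$ be the number of trials that end in a goal, and define
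$$V^N_{hs}(s)=\frac1N\,E\Big[\max_\rho R(\rho)\Big].$$

**Commitment.** For a partial policy $\sigma$, let $M_\sigma$ be the problem in which only $\sigma(s)$ is available at each $s\in\operatorname{dom}\sigma$. Write $\sigma+(s,a)$ for the extension of $\sigma$ that assigns $a$ to $s$.

The *committed hindsight policy* $\pi^N_{hs}$ starts with $\sigma$ empty. On its first visit to a nonterminal state $s$, it scores each available action $a$ by the value $V^N_{hs}(s)$ in $M_{\sigma+(s,a)}$. It adds an action of highest score to $\sigma$, and executes that action on this and every later visit to $s$. The futures for the restricted problems are those for $M$, with unavailable actions ignored.

## Goal Achievement Analysis

Theorem 1 of Yoon et al. (2008) assumes a policy that reaches the goal within $T$ steps with probability 1. It concludes that $\pi_{hs}$, with horizon $T$, independent time-indexed futures and random tie-breaking, eventually reaches the goal with probability 1. Two examples show what stands in the way of dropping the assumption.

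First, let $s_0$ offer deterministic moves to $u$ and to $v$. At $u$ one may wait, or take a gamble that reaches the goal with probability $\varepsilon$ and a dead end otherwise. The only action at $v$ reaches the goal with probability $\varepsilon/2$ and otherwise stays at $v$. Thus $V^*(s_0)=1$. With independent time-indexed futures and $T\ge1$, however,
$$V_{hs}(u,T)=1-(1-\varepsilon)^T>1-(1-\varepsilon/2)^T=V_{hs}(v,T).$$
At every horizon of at least 2, $\pi_{hs}$ moves to $u$ and succeeds with probability at most $\varepsilon$. No choice of tie-breaking helps, so the theorem cannot be extended to all problems without changing the method.

Second, take one state with a waiting action and two actions that each toss a fair coin between the goal and a dead end. Under the basic sampler, a plan can use the first coin $N-1$ times and then use whichever coin is better. Hence $V^N_{hs}\ge\frac12+\frac1{4N}$. One-step lookahead on these values prefers waiting to either coin, and so waits forever. Commitment removes this failure, because a commitment to wait has score 0.

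With the three changes in place, no assumption on the problem is needed.

**Theorem 1.** *Let $M$ be any planning problem, and let $p$ be the success probability of $\pi^N_{hs}$ under a balanced distribution of futures and arbitrary tie-breaking.*

*(a) For every $N\ge1$, $\;p\ge V^*(s_0)-2nm/N$.*

*(b) If $N>2m/\Delta$, then $p=V^*(s_0)$.*

*(c) If the distribution is also covering and $V^*(s_0)=1$, then $p=1$ for every $N\ge1$.*

*Proof.* We use two properties, proved below, that hold at every state of every problem with branching at most $m$. In particular, they hold in each $M_\sigma$.

- **(K1)** $|V^N_{hs}(s)-V^*(s)|\le m/N$.
- **(K2)** If the distribution is covering, then $V^N_{hs}(s)=1$ if and only if $V^*(s)=1$.

Let $V^*_\sigma$ be the optimal value function of $M_\sigma$. Define the *loss* of committing to $a$ at $s$ as $V^*_\sigma(s)-V^*_{\sigma+(s,a)}(s)\ge0$. Some action has loss zero, namely the one taken at $s$ by an optimal policy for $M_\sigma$.

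Let $s_t$ be the state at time $t$ and $\sigma_t$ the commitments made before time $t$, both held constant once a terminal state is reached. Put $X_t=V^*_{\sigma_t}(s_t)$. Let $\ell_t$ be the loss of the commitment made at time $t$, or zero if none is made. A nonterminal $s_t$ has only one action in $M_{\sigma_{t+1}}$. By the Bellman equation, the conditional expectation of $X_{t+1}$, given the history and the choice at time $t$, is therefore $V^*_{\sigma_{t+1}}(s_t)=X_t-\ell_t$.

We claim that $X_t$ converges almost surely to the indicator of success. This is immediate on runs that reach a terminal state. On any other run, $\sigma_t$ eventually equals a fixed $\sigma$, and the run eventually stays in the set $C$ of states that it visits infinitely often. Almost surely, $C$ contains every successor of $(x,\sigma(x))$ for $x\in C$. Since $C$ contains no goal, $V^*_\sigma$ vanishes on $C$, which proves the claim. Bounded convergence now gives
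$$p=V^*(s_0)-E\Big[\sum_t\ell_t\Big].\tag{1}$$

By (K1), the score of each action $a$ is within $m/N$ of $V^*_{\sigma+(s,a)}(s)$. An action of highest score thus has loss at most $2m/N$. At most $n$ commitments are made, so (1) gives (a).

Every loss is a difference between the values of two partial policies at one state. A loss below $\Delta$ is therefore zero, which gives (b).

For (c), suppose that $X_t=1$ and a commitment is due. By (K2), an action has score 1 exactly when its loss is zero, so the selected action has loss zero. Whether or not a commitment was due, $V^*_{\sigma_{t+1}}(s_t)=1$, and hence every possible next state has value 1 in $M_{\sigma_{t+1}}$. By induction $X_t=1$ and $\ell_t=0$ for all $t$, so $p=1$. □

We now establish (K1) and (K2). The first lemma adapts the key bound of Holroyd & Propp (2010, Proposition 13) to paths whose actions are chosen with foresight. For a plan $\rho$, let $c(x,a)$ be the number of executions of $a$ in $x$, and let $m(\rho)$ be the sum of $b(x,a)$ over the pairs with $c(x,a)>0$.

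**Lemma 1.** *Let $\rho$ be an $N$-trial plan from $s$ in a balanced future, with trials ending at $z_1,\dots,z_N$. For every $f:S\to[0,1]$,*
$$\Big|\sum_{i=1}^Nf(z_i)-Nf(s)-\sum_{x,a}c(x,a)\big(P_af(x)-f(x)\big)\Big|\le m(\rho).$$

*Proof.* Summing the changes in $f$ over all steps gives
$$\sum_if(z_i)-Nf(s)=\sum_{x,a}\sum_yC_{c(x,a)}(x,a,y)\big(f(y)-f(x)\big).$$
The expression to be bounded is thus $\sum_{x,a}\sum_ye_{x,a}(y)f(y)$, where
$$e_{x,a}(y)=C_{c(x,a)}(x,a,y)-c(x,a)P(y\mid x,a).$$
For an unused pair, $e_{x,a}=0$. For a used pair, the entries of $e_{x,a}$ sum to zero over the successors, so at most $b(x,a)$ of them are positive. Each entry is at most 1. The positive and negative parts of $e_{x,a}$ therefore have equal mass, at most $b(x,a)$. As $0\le f\le1$, the pair contributes at most $b(x,a)$ in absolute value. □

**Lemma 2.** *In any balanced future, every $N$-trial plan $\rho$ from $s$ has $R(\rho)\le NV^*(s)+m$. For each partial policy $\mu$, there is such a plan with $m(\rho)\le m(\mu)$ and $R(\rho)\ge NV^\mu(s)-m(\mu)$. If $V^\mu(s)=1$, that plan has $R(\rho)=N$.*

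*Proof.* For the upper bound, take $f=V^*$ in Lemma 1, and use $P_aV^*\le V^*$ and $R(\rho)\le\sum_iV^*(z_i)$.

For the lower bound, delete from the domain of $\mu$ the states where $V^\mu=0$. This leaves $V^\mu$ unchanged and does not increase $m(\mu)$. Let each trial follow $\mu$ until it leaves the domain. If a trial never ended, the states it visits infinitely often would be closed under the successors of $\mu$, because each successor occurs infinitely often in the future. They would include no goal, contradicting $V^\mu>0$ on the domain.

So we obtain a plan, and $m(\rho)\le m(\mu)$. Apply Lemma 1 with $f=V^\mu$. Every pair used has $P_af(x)=f(x)$, and $f(z_i)$ is 1 at a goal and 0 otherwise. This gives the bound.

Finally, if $V^\mu(s)=1$, then every state reachable from $s$ under $\mu$ has value 1, so every trial ends in a goal. □

**Lemma 3.** *Suppose that each first outcome $F(x,a,1)$ minimizes $V^*$ among the successors of $(x,a)$. Whatever the later outcomes are, $V^*$ never increases along the first trial of any plan.*

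*Proof.* We use induction on the steps of the trial. A first use of $(x,a)$ leads to a state $y$ with $V^*(y)\le P_aV^*(x)\le V^*(x)$.

Now consider a repeated use of $(x,a)$. The trial has already passed through $y=F(x,a,1)$ and returned to $x$, so the induction hypothesis gives $V^*(y)\ge V^*(x)$. The least successor value is thus at least $V^*(x)$, while the mean successor value is at most $V^*(x)$. Hence every successor has value exactly $V^*(x)$. □

Lemma 2, with $\mu$ optimal, gives (K1) and shows that $V^*(s)=1$ implies $V^N_{hs}(s)=1$. If $V^*(s)<1$, a covering distribution produces a future as in Lemma 3 with positive probability. The first trial cannot succeed in such a future, so $V^N_{hs}(s)<1$. This proves (K2) and completes the proof of Theorem 1.

Part (c) alone covers every problem covered by the earlier theorem, and also every problem that can be solved with probability 1 by unbounded retrying. Parts (a) and (b) allow unavoidable dead ends. The bound in (a) involves no horizon, no least transition probability and no gap between action values. The gap $\Delta$ in (b) can be exponentially small.

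**Memoryless Selection.** When $V^*(s_0)=1$, it is enough to change the determinization. We can keep the original rule $\pi_{hs}$, with one trial, a finite horizon and no commitments.

We give two ways to do so. The first defines $V_{hs}(s,T)$ using balanced futures. The second lies between HOP and the all-outcomes form of FF-Replan. In this *first-use determinization*, the first outcome of each state-action pair is sampled, and the planner may choose the successor on every later use.

Let $W=\{s:V^*(s)=1\}$. Fix an optimal policy $\mu$, and let $L$ be the largest expected number of steps that it takes to reach a goal from a state in $W$.

**Theorem 2.** *If $V^*(s_0)=1$, then $\pi_{hs}$ with horizon $T$ and uniformly random tie-breaking succeeds with probability 1 in each of the following cases:*

*(a) the futures are balanced and covering, and $T\ge(m+1)L+1$;*

*(b) first-use determinization is used with a covering distribution, and $T\ge n^2$.*

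*Proof.* Assume that $s_0$ is not a goal, so $L\ge1$. It suffices to show that $V_{hs}(s,T-1)=1$ exactly on $W$. The maximizing actions at a nonterminal $s\in W$ are then those whose successors all lie in $W$, and they include $\mu(s)$. So $\pi_{hs}$ induces a finite Markov chain on $W$ in which every state can reach a goal, and such a chain reaches a goal almost surely.

Outside $W$, Lemma 3 gives $V_{hs}(s,T-1)<1$ in both cases. For $s\in W$, we follow $\mu$, which stays in $W$, and bound the length $\tau$ of the resulting plan.

In case (a), this plan reaches a goal by the proof of Lemma 2. Let $D(x)$ be the expected number of steps taken by $\mu$ from $x\in W$. Apply Lemma 1 with $N=1$, and with $f=D/L$ on $W$ and $f=0$ elsewhere. Every step has $P_af(x)-f(x)=-1/L$, so $\tau\le D(s)+mL\le T-1$.

In case (b), on each repeated use choose a successor nearest to a goal in the transition graph of $\mu$. Each such step reduces that distance, which is at most $n-1$. There are at most $n-1$ first uses, the opening step is one of them, and each is followed by at most $n-1$ consecutive repeated uses. Hence a goal is reached with $\tau\le n(n-1)\le T-1$. □

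On general problems, a charge for plan length can replace commitment. The implementation of Yoon et al. (2008) also uses such a charge. Put $\lambda=3m/N$, let $|\rho|$ be the total number of steps in an $N$-trial plan from $s$, and define
$$\hat U(s)=\frac1N\,E\Big[\max_\rho\big(R(\rho)-\lambda|\rho|\big)\Big].$$

**Theorem 3.** *Let the futures be balanced, and let $\mu$ be any partial policy whose expected number of steps from $s_0$ is $L_\mu<\infty$. A policy that always selects an action maximizing $P_a\hat U(s)$ succeeds with probability at least $V^\mu(s_0)-3mL_\mu/N$.*

*Proof.* Let $U(s)$ be the optimum, over policies that may halt, of the success probability minus $\lambda$ times the expected number of steps. Then $0\le U\le1$, with $U=1$ at goals and $U=0$ at other terminal states. At nonterminal states, the Bellman equation for this stochastic shortest path problem (Bertsekas & Tsitsiklis 1991) reads
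$$U(x)=\max\{0,\ \max_aP_aU(x)-\lambda\}.$$

Since $P_aU-U\le\lambda$, Lemma 1 gives $R(\rho)-\lambda|\rho|\le NU(s)+m$ for every plan from $s$.

Conversely, let each trial take actions maximizing $P_aU$ until it meets a goal or a state with $U=0$. Every step has $P_aU-U=\lambda$. Lemma 1, applied to finite prefixes, bounds the total length by $(N+m)/\lambda$, so all trials end. Applied to the whole plan, it gives $R(\rho)-\lambda|\rho|\ge NU(s)-m$. Thus $|\hat U-U|\le m/N$.

At a nonterminal state $x$ with $U(x)>0$, the selected action $a$ consequently satisfies
$$P_aU(x)\ge\max_{a'}P_{a'}U(x)-2m/N=U(x)+m/N.$$
Let $\tau$ be the first time that the real run meets a goal or a state with $U=0$. Until then, $U(s_t)$ gains at least $m/N$ per step in expectation. Hence $E\tau\le N/m$ and $E\,U(s_\tau)\ge U(s_0)$. The success probability is at least $E\,U(s_\tau)$, and $U(s_0)\ge V^\mu(s_0)-\lambda L_\mu$. □

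**Tightness.** We next ask whether other futures would improve the order of Theorem 1(a). Call a sampler of use-indexed futures *goal-blind* if its distribution does not depend on which terminal states are goals. Call it *calibrated* if
$$|E\,C_k(s,a,s')-kP(s'\mid s,a)|\le1$$
for all $k$ and $s'$ whenever $(s,a)$ has two successors. All balanced samplers are calibrated. So are all samplers whose individual outcomes have the correct marginal distributions, however they are correlated. The basic sampler is goal-blind.

**Theorem 4.** *Fix a goal-blind calibrated sampler and integers $r\ge2$, $j\ge33$ and $N\ge1$. There is an acyclic problem with at most $r+10$ states and branching at most $6j+r+1$ on which, under any tie-breaking, $\pi^N_{hs}$ falls short of $V^*(s_0)$ by at least*
$$\min\Big\{\frac14,\ \frac{(r-1)j}{16N}\Big\}.$$

*Proof.* We first build a state $u$ whose value is overestimated. It has three groups of $2j$ actions. Each action in group $l$ tosses a fair coin between terminal states $x_l$ and $y_l$, exactly one of which is a goal. Every action at $u$ thus succeeds with probability $1/2$.

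Let $\mathcal E$ be the event that at least $j$ of these actions have a goal as their first outcome. Choose the goal in each pair $\{x_l,y_l\}$ independently and uniformly. By goal-blindness, the future is independent of this choice. In each group at least $j$ first outcomes agree, and their common value is a goal with probability $1/2$. Averaged over the choice of goals, $\Pr(\mathcal E)\ge7/8$. On $\mathcal E$, any $j$ trials sent to $u$ can all succeed.

Suppose that $N\le j$. Give the initial state two actions. One moves to $u$. The other moves uniformly to one of four new terminal states, of which a uniformly chosen three are goals. Averaged over all the choices of goals, the first action has score at least $7/8$ and the second has score $3/4$. For some choice the policy therefore strictly prefers $u$, and loses $1/4$. This problem has 12 states and branching $6j+3$.

Suppose now that $N>j$. Put
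$$\eta=\min\Big\{\frac{j}{16N},\ \frac1{4(r-1)}\Big\},\qquad p_i=\frac12+(r-i)\eta\le\frac34.$$
Add states $v_1,\dots,v_r$, with $v_1$ initial, together with one new goal and one dead end. At $v_i$ one may move to $u$, or *exit*, reaching the new goal with probability $p_i$ and the dead end otherwise. For $i<r$ one may also *advance* to $v_{i+1}$. This problem has $r+9$ states and branching $6j+r$. Fix a choice of goals for which $\Pr(\mathcal E)\ge7/8$.

Consider the decision at $v_i$, where $i<r$. Earlier commitments concern states that are no longer reachable. By calibration, $N$ times the score of exiting is at most $Np_i+1$. Under a commitment to advance, a plan can send $N-j$ trials through the exit at $v_{i+1}$ and the other $j$ from $v_{i+1}$ to $u$. So $N$ times the score of advancing is at least
$$(N-j)p_{i+1}-1+\frac{7j}8\ \ge\ Np_i-N\eta+\frac j8-1\ \ge\ Np_i+\frac j{16}-1\ >\ Np_i+1.$$
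The policy thus never exits before $v_r$, and it succeeds with probability exactly $1/2$. Exiting at $v_1$ succeeds with probability $1/2+(r-1)\eta$. □

Given $n\ge12$ and $m\ge\max\{2n,400\}$, take $r=n-10$ and $j=\lfloor m/12\rfloor$. Theorems 1 and 4 then determine the worst-case shortfall of $\pi^N_{hs}$ over problems with at most $n$ states and branching at most $m$. For every goal-blind balanced sampler, it is $\Theta(\min\{1,nm/N\})$.

**Sampling Bounds.** The sampling bound of Yoon et al. (2008) grows with the inverse square of the smallest gap between best and second-best hindsight action values, and it covers finitely many decisions. In contrast, any empirical distribution of balanced futures is itself balanced. Theorems 1(a), 1(b) and 3 therefore hold with a *single future*, over the whole infinite run.

Theorems 1(c) and 2 rely on covering and are stated for exact expectations. For a sampled version of Theorem 1(c), draw first outcomes independently and uniformly among the successors, and continue as in the basic sampler. Since $b+1\le2^b$, a future as in Lemma 3 has probability at least $2^{-m}$. Actions of zero loss score 1 in every future. By a union bound over decisions and actions, $w\ge2^m\ln(n|A|/\delta)$ fresh futures per decision give success probability at least $1-\delta$.

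We can also avoid the lower bound of Theorem 4 by using a plan itself, and not only its score. Given an $N$-trial plan $\rho$ from $s_0$, let $\pi_\rho$ select $a$ in state $x$ with probability proportional to $c(x,a)$. At nonterminal states where $\rho$ executes no action, fix any available action.

**Theorem 5.** *For every $N$-trial plan $\rho$ from $s_0$ in any balanced future,*
$$V^{\pi_\rho}(s_0)\ge\frac{R(\rho)-m(\rho)}N.$$
*If $\rho$ maximizes $R(\rho)-m(\rho)$ in that future, then for every partial policy $\mu$,*
$$V^{\pi_\rho}(s_0)\ge V^\mu(s_0)-\frac{2m(\mu)}N.$$

*Proof.* Take $f=V^{\pi_\rho}$. The definition of $\pi_\rho$ gives $\sum_ac(x,a)(P_af(x)-f(x))=0$ at every state $x$. By Lemma 1,
$$R(\rho)\le\sum_if(z_i)\le Nf(s_0)+m(\rho),$$
which is the first claim. A maximizing plan exists because the objective is an integer bounded above by $N$. Lemma 2 supplies a plan whose objective is at least $NV^\mu(s_0)-2m(\mu)$, and the second claim follows. □

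Thus one deterministic problem with $\lceil2k/\varepsilon\rceil$ trials yields a policy within $\varepsilon$ of every partial policy of branching at most $k$, for any $k\ge1$. This number of trials does not depend on $|S|$ or $|A|$.

## Implementation

The deterministic search state consists of the problem state, the trial number, and a counter for each stochastic state-action pair executed so far. Outcomes can be generated on demand and stored. First-use determinization needs only one bit per pair, and the objective in Theorem 5 adds a cost $b(s,a)$ to the first use of each pair.

These counters enlarge the search space. Fearnley et al. (2018) show that the closely related one-player reachability switching games are NP-complete, whereas an explicitly given MDP can be solved by linear programming. We therefore claim no improvement in worst-case running time, and we have not evaluated the method experimentally.

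Our guarantees assume exact solutions of the deterministic problems, with one exception. The first inequality of Theorem 5 turns any plan from a satisficing planner into a policy with a certified success probability.

## Related Work

The closest result is Theorem 1 of Yoon et al. (2008). Property (K2) is the unbounded-horizon counterpart of the equivalence used in their proof, and the tie-breaking argument in Theorem 2 is theirs. They also observed that HOP can idle forever. Later work made HOP faster (Yoon et al. 2010) and extended it to factored actions (Issakkimuthu et al. 2015).

Mercier & Van Hentenryck (2007) bound the loss of standard HOP by accumulated anticipatory gaps. Sinclair et al. (2023, Theorem 2) sharpen this, for finite-horizon problems with exogenous inputs, to the expected hindsight bias along the policy's own trajectory. Those results apply to the unmodified method, but the bias is fixed by the problem. Ours require modified futures and give an error that vanishes as $N$ grows.

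Outcomes indexed by visits appear in the random stacks of Wilson (1996). Holroyd & Propp (2010) prove that rotor walks and low-discrepancy stacks approximate the hitting probabilities of a fixed finite Markov chain with error $O(1/N)$, and they give similar rotor bounds for hitting times. Lemma 1, the fixed-policy part of Lemma 2 and the length bound in Theorem 2(a) follow their method. Fearnley et al. (2018) add a controller and study the complexity of routing a single token. What we add is the analysis of a controller with foresight over many trials, and of the policies that its plans induce in the stochastic problem.

Other methods obtain guarantees from deterministic subproblems by different means. Classical replanners such as PRP (Muise, McIlraith, & Beck 2012) find strong cyclic policies, which succeed with probability 1, by building a policy and recording dead ends. Information relaxations (Brown, Smith, & Sun 2010) penalize foresight using value estimates, and iterating them reaches the optimal finite-horizon value (Chen et al. 2020). PEGASUS (Ng & Jordan 2000) requires one policy to serve all sampled futures. Our deterministic problems use no value estimates and impose no consistency between trials.

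The charge in Theorem 5 is modeled on the policy-size penalty of DESPOT (Ye et al. 2017). Forming a policy from action counts is the usual occupation-measure construction (Puterman 1994).

## Conclusion

The earlier guarantee for hindsight optimization was confined to problems that can be solved with certainty in bounded time. With balanced use-indexed futures, repeated trials, commitment and an optimal deterministic planner, the shortfall on any finite goal-based problem is at most $2nm/N$, and it is zero for large enough $N$. With covering futures, one trial suffices whenever the goal can be reached with probability 1.

Three questions remain: (i) which search heuristics cope well with the use counters, (ii) when states of a factored problem can share counters without losing the guarantees, and (iii) how the method compares with standard HOP on competition benchmarks.
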